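# Finite Budget Analysis of Bandits with Concave Rewards and Convex Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a budgeted bandit problem, every pull brings a random reward and a random cost, and play continues until the budget $B$ is spent. We study the stochastic problem in which the arms form a convex body in $\mathbb R^d$, rewards and costs lie in $[0,1]$, the expected reward is concave, and the expected cost is convex and positive. Let $\rho$ be the best ratio of expected reward to expected cost, and let $\mu^c_{\min}$ be the smallest expected cost. We give an algorithm that knows none of $B,\rho,\mu^c_{\min}$ and has expected regret at most
$$d^{3/2}\sqrt{\rho(1+\rho)B}+d^3\big(1+\rho+\rho\ln(1/\mu^c_{\min})\big),$$
up to a factor polylogarithmic in $dB$. Thus the minimum cost enters only through an additive logarithm. We also prove worst-case lower bounds of order $d\sqrt{\rho(1+\rho)B}$, for large enough $B$, and $\rho\min\{B,d^2\ln(1/\mu^c_{\min})\}$, for $\mu^c_{\min}\le1/4$. Both effects are therefore necessary, although a gap in the powers of $d$ remains. As a consequence, we obtain a small-loss regret bound for standard stochastic convex bandits with losses in $[0,1]$.

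**Keywords:** Budgeted Bandits, Bandit Convex Optimization, Regret Analysis

## 1. Introduction

In a bandit problem, a player repeatedly chooses an arm and observes only the outcome of that choice. When actions must be paid for, as in bidding or in renting computing resources, play is limited by money instead of time. This leads to budgeted bandits, in which each pull has a random cost and the best arm is the one with the highest expected reward per unit of expected cost.

For finitely many arms, $O(\ln B)$ regret is known for deterministic costs [2] and for random costs [1, 3, 4, 5]. Xia et al. [1] ask whether algorithms for standard bandits can be extended to budgeted ones, and show that UCB and $\epsilon$-greedy can. Their analysis replaces the random stopping time by a horizon $\tau_B\approx2B/\mu^c_{\min}$. They observe that their upper and lower bounds depend differently on the size of the costs. They leave open both distribution-free bounds and the extension of other algorithms.

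We study these questions when an arm is a vector of $d$ continuous decisions, with concave expected reward and convex expected cost. With unit costs, this is stochastic bandit convex optimization. Its regret over $T$ rounds is $\mathrm{poly}(d)\sqrt T$ up to logarithms [7, 8], and the best dependence on $d$ known to us is $d^{3/2}$ [9, 10, 11].

The natural extension to budgets uses Dinkelbach's loss [15], which is $\rho$ times the cost minus the reward. Even if $\rho$ is known, running a standard algorithm on this loss for $\tau_B$ rounds guarantees only about $(1+\rho)d^{3/2}\sqrt{B/\mu^c_{\min}}$. This is vacuous once $\mu^c_{\min}\le1/B$.

We show that the multiplicative factor $1/\sqrt{\mu^c_{\min}}$ can be replaced by an additive term proportional to $\ln(1/\mu^c_{\min})$, while keeping $d^{3/2}$ in the leading term. We also show that the additive logarithm is necessary, even for one-dimensional quadratic costs. Taking the reward to be constant gives regret $\tilde O(d^{3/2}\sqrt{L^*}+d^3)$ for standard stochastic convex bandits, where $L^*$ is the total expected loss of the best arm. We know of no earlier bound of this kind.

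There are two challenges. First, costs can vary over arbitrarily many scales, so no single number of pulls is suitable for evaluating every arm. Second, the best arm can lie at the edge of an unknown cheap region, beyond which the cost rises steeply. Expensive evaluations must be cut short, but a truncated convex loss is no longer convex.

For the first challenge, we make the number of pulls an extra coordinate, using the Charnes–Cooper–Schaible transformation [14]. For the second, we design a *probe* that stops after a bounded expected expense and whose mean output is exactly log-concave. We then prove a second-order inequality for log-concave functions that needs no Lipschitz bound and no knowledge of the support. The comparison with a distribution contracted toward the optimum comes from Bubeck, Lee and Eldan [8]. The Gaussian derivative estimates, the Newton-type update and the quadratic potential follow Lattimore and György [9], who treat Lipschitz convex losses.

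Several other works are related. For $K$ arms, bandits with knapsacks [12] gives regret of order $\sqrt{K\rho(1+\rho)B}$, up to lower-order terms and logarithms of the horizon. Trovò et al. [6] study budgeted bandits on a continuous space by discretization. In our setting, a discretization would need exponentially many arms in $d$. In [13], the arms are finite, and concavity and convexity concern the aggregated outcomes, so that problem is different.

## 2. Problem Setup

The arms form a known compact convex set $\mathcal X\subset\mathbb R^d$ with nonempty interior. At round $t$, the player pulls $x_t\in\mathcal X$ and observes $(r_t,c_t)\in[0,1]^2$. Given the past, this pair has an unknown law depending only on $x_t$, with means $\mu^r(x_t)$ and $\mu^c(x_t)$. The reward and the cost may be dependent.

Throughout, both mean functions are continuous, $\mu^r$ is concave, $\mu^c$ is convex, and $\mu^c_{\min}=\min_x\mu^c(x)>0$. Define
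$$\rho=\max_x\frac{\mu^r(x)}{\mu^c(x)},\qquad \Delta(x)=\rho\mu^c(x)-\mu^r(x)\ge0 .$$

Let $B\ge1$, and let $\tau$ be the first round at which the total cost exceeds $B$. The player keeps the rewards received before $\tau$. The regret is
$$\mathcal R=R^*-\mathbb E\sum_{t<\tau}r_t,$$
where $R^*$ is the best expected reward achievable when the laws are known. We call the sum of $\Delta(x_t)$ over a set of rounds its *gap sum*, and write $\mathcal D=\mathbb E\sum_{t\le\tau}\Delta(x_t)$. As for finitely many arms [1], it suffices to bound $\mathcal D$.

**Lemma 1.** Every policy satisfies $\mathcal R\le\mathcal D+\rho+1$ and $\mathcal D\le\rho(B+1)$.

*Proof.* Optional stopping gives $\mu^c_{\min}\mathbb E\tau\le B+1$ and $\mathbb E\sum_{t\le\tau}r_t=\rho\,\mathbb E\sum_{t\le\tau}c_t-\mathcal D$. The total cost lies in $(B,B+1]$. Hence $\mathcal D$ and $R^*$ are at most $\rho(B+1)$, and the policy earns at least $\rho B-\mathcal D-1$. ∎

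The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

## 3. Algorithms

We first describe the algorithm for a known budget. By John's theorem, we may change coordinates so that $\mathcal X$ contains the unit ball and lies in the ball of radius $d$. Put
$$D=d+1,\quad L=\lceil C_0\ln(3dB)\rceil,\quad R=DL^3,\quad M=8L,\quad \kappa_0=L^{-8},$$
where $C_0$ is a sufficiently large absolute constant.

### 3.1. Probes

On the convex cone $\mathcal C=\{(mx,m):x\in\mathcal X,\ m>0\}\subset\mathbb R^D$, define
$$F(mx,m)=m\mu^r(x),\qquad G(mx,m)=m\mu^c(x).$$
Both functions are positively homogeneous. The function $F$ is concave, $G$ is convex, and $F\le\rho G$. We always write $m$ for the last coordinate.

A probe at $u\in\mathbb R^D$ has two parameters: a guess $\gamma>0$ of $\rho$, and a small number $s\ge0$. Let $\gamma_1=\min\{1,\gamma\}$. If $u\notin\mathcal C$, the probe returns $W=0$ without pulling.

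If $u=(mx,m)\in\mathcal C$, the probe pulls $x$ a Poisson$(2m/\gamma_1)$ number of times. After an outcome $(r_t,c_t)$, it makes a *cost mark* with probability $\gamma_1c_t/2$, a *reward mark* with probability $\gamma_1r_t/(2\gamma)$, and no mark otherwise. The three cases are exclusive. The numbers of marks $N_c$ and $N_r$ are therefore independent Poisson variables with means $G(u)$ and $F(u)/\gamma$. The probe returns
$$W=\mathbf 1\{N_c\le M\}\,(1-s)^{N_c}(1+s)^{\min\{N_r,M\}} .$$
It stops pulling at the $(M+1)$-st cost mark, since $W=0$ is then certain. Let $w(u)=\mathbb EW$.

### 3.2. Cuts

The algorithm maintains a Gaussian $\mathcal N=N(\bar u,AA^\top)$, with associated ellipsoid
$$\mathcal E=\{u:|A^{-1}(u-\bar u)|\le R\}.$$
Suppose that at any $u$ we can observe a variable in $[-1,1]$ with mean $q(u)$. A *cut with $(q,\kappa)$* draws $n=\lceil DL^5/\kappa^2\rceil$ independent standard Gaussian vectors $Z_i$, observes $Y_i$ at $\bar u+AZ_i$, and computes
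$$\hat a=\frac1n\sum_iY_iZ_i,\qquad \hat H=\frac1n\sum_iY_i(Z_iZ_i^\top-I),\qquad \hat h=\operatorname{tr}\hat H .$$
With $\eta=1/(\kappa L^2)$, it sets
$$\Gamma=I+\frac{\eta}{R^2}\Big(8D\hat H-4\hat hI+\frac\kappa LI\Big),\qquad 
\bar u\leftarrow\bar u-\frac\eta2A\Gamma^{-1}\hat a,\qquad A\leftarrow A\Gamma^{-1/2}. \tag{1}$$

### 3.3. The p-CUT Algorithm

Here "p" stands for probe. Given $\omega\ge0$ and $\beta\in(0,1]$, put
$$q_\beta(u)=1-e^{-325\omega}w(\beta u),\qquad \bar q_\beta=\mathbb E_{\mathcal N}\,q_\beta .$$
One probe at $\beta u$ gives an unbiased observation of $q_\beta(u)$. To *estimate to within $\delta$* means to average $\lceil2L/\delta^2\rceil$ fresh observations, with the points $u$ drawn independently from $\mathcal N$.

**Procedure STEP.**

- **(a)** If $\mathcal N(\mathbb R^D\setminus\mathcal C)>\kappa_0/8$, choose $b>0$ so that the known function $q(u)=1-e^{-b\operatorname{dist}(u,\mathcal C)}$ has mean $\kappa_0/8$. Cut with $(q,\kappa_0)$ and return.
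- **(b)** Estimate $\bar q_1$ to within $\kappa_0/16$. If the estimate exceeds $3\kappa_0/4$, bisect on $\ln\beta$, for $\beta$ between $\beta_0=\kappa_0/(8+8\mathbb E_{\mathcal N}|m|)$ and $1$. Use the same accuracy, and stop when the estimate of $\bar q_\beta$ lies in $[\kappa_0/2,3\kappa_0/4]$. Cut with $(q_\beta,\kappa_0)$ and return.
- **(c)** Otherwise, declare $\mathcal N$ *safe*.

**Procedure TEST$(\gamma,\varepsilon)$.** Set $s=L^{-10}$ and $\omega=sL\varepsilon$. Start from $(\bar u_0,2A_0)$, where $(\bar u_0,A_0)$ is the output of Stage 1 below. Perform $D^2L^{11}$ iterations. Each iteration runs STEP and, if $\mathcal N$ is declared safe, continues as follows.

- **(d)** Set $\kappa=\kappa_0$. While $\kappa\ge4000\omega$ and an estimate of $\bar q_1$ to within $\kappa/8$ is at most $3\kappa/8$, halve $\kappa$.
- **(e)** If $\kappa<4000\omega$, estimate $\mathbb E_{\mathcal N}w$ to within $\omega/20$. If the estimate is at least $1+\omega/5$, end the test with the answer *yes*.
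- **(f)** Cut with $(q_1,\kappa)$.

If all iterations finish, the answer is *no*.

**Algorithm p-CUT.**

1. *Find the scale of the costs.* Use $\gamma=1$ and $s=\omega=0$. For $\Lambda=2,4,16,256,\dots$, start from $(\bar u,A)=(0,\Lambda I)$ and repeat STEP until $\mathcal N$ is safe. Stop at the first $\Lambda$ for which the resulting $\mathcal E$ lies in $\{m<\Lambda\}$. Call the result $(\bar u_0,A_0)$.
2. *Find the scale of $\rho$.* Run TEST$(1,1/2)$. If it says yes, bisect over the powers of two in $[1,\Lambda]$ with TEST$(\cdot,1/2)$, treating $\Lambda$ as a no. Otherwise, test $1/2,1/4,\dots$ in the same way until the first yes. Either search finds $\gamma_0$ with a yes at $\gamma_0$ and a no at $2\gamma_0$.
3. *Refine.* Set $z=\gamma_0$, $\varepsilon=1/2$ and $\varepsilon_*=\sqrt{D^3/(B\min\{1,\gamma_0\})}$. While $\varepsilon>\varepsilon_*$, run TEST$(ze^{\varepsilon},\varepsilon)$, replace $z$ by $ze^\varepsilon$ if it says yes, and then replace $\varepsilon$ by $2\varepsilon/3$. Finally, run TEST$(ze^{-\varepsilon},\varepsilon)$.
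4. *Exploit.* Keep the parameters and the Gaussian with which the last test said yes. Probe at independent samples from this Gaussian until the budget is spent.

If an instruction is undefined, or if Stages 1–3 call for more than $(DBL)^{20}$ cuts and estimates, the algorithm pulls a fixed arm for the rest of the game.

When the budget is unknown, we run p-CUT afresh with budgets $1,2,4,\dots$. Each run ends when its own budget is exceeded.

## 4. Regret Analysis

### 4.1. Upper Bounds of the Regrets

**Theorem 2.** Under the assumptions of Section 2, p-CUT satisfies
$$\max\{\mathcal R,\mathcal D\}\le C\ln^C(3dB)\left[d^{3/2}\sqrt{\rho(1+\rho)B}+d^3\Big(1+\rho+\rho\ln\frac1{\mu^c_{\min}}\Big)\right].$$
The same bound holds for the version that does not know $B$.

**Corollary 3.** Consider a standard stochastic bandit on $\mathcal X$ with a known horizon $T$, whose losses lie in $[0,1]$ and have a continuous convex mean $f$. Let $L^*=T\min f$. There is an algorithm, not knowing $L^*$, with
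$$\mathcal R_T:=\mathbb E\sum_{t\le T}f(x_t)-L^*\le C\ln^C(3dT)\big(d^{3/2}\sqrt{L^*}+d^3\big).$$

*Proof.* Turn a loss $y$ into reward $1$ and cost $(y+1/T)/2$. Then $\rho\ge1$, $\mu^c_{\min}\ge1/(2T)$ and $\Delta=\rho(f-\min f)/2$. Use the unknown-budget version for $T$ rounds, and let $S\le T$ be its total cost.

The run with budget $2^j$ starts only if $2^j\le S+1$. Given that it starts, Theorem 2 bounds its expected contribution to $\mathcal R_T$ by $C\ln^C(3dT)(d^{3/2}2^{j/2}+d^3)$. Since $\mathbb ES=(L^*+\mathcal R_T+1)/2$, summation and Jensen's inequality give
$$\mathcal R_T\le C\ln^C(3dT)\big(d^{3/2}\sqrt{L^*+\mathcal R_T+3}+d^3\big).$$
Solving for $\mathcal R_T$ finishes the proof. ∎

### 4.2. Proof of Theorem 2

Constants in bounds expressed through $L$ do not depend on $C_0$. We may thus assume that $L$ exceeds any of them, and that $D,B\le e^{L/100}$. A probability is *negligible* if it is at most $(DBL)^Ce^{-L}$. For large $C_0$, this is below $1/(B+1)$.

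We use three lemmas, which are proved in Appendices B–D. The first is the main analytic tool.

**Lemma 4.** Let $\ell:\mathbb R^D\to[0,\infty]$ be convex, let $q=1-e^{-\ell}$, and let $Z\sim N(0,I)$. Suppose that $\bar q=\mathbb Eq(Z)\le\kappa$, where $e^{-L/10}\le\kappa\le\kappa_0$. Put
$$a=\mathbb E[q(Z)Z],\qquad H=\mathbb E[q(Z)(ZZ^\top-I)],\qquad h=\operatorname{tr}H.$$
Then
$$|a|\le C\kappa\sqrt L,\qquad \|H\|\le C\kappa L,\qquad -C\kappa/L^2\le h\le C\kappa L\sqrt D. \tag{2}$$
Moreover, every $y$ with $|y|\le R$ and $\ell(y)\le\kappa$ satisfies
$$\langle a,y\rangle+\frac{8D}{R^2}\,y^\top Hy\le2h-\bar q+\ell(y)+\frac{C\kappa}L. \tag{3}$$

Call a cut *proper* if $1-q$ is log-concave with values in $[0,1]$, $\mathbb E_{\mathcal N}q\le\kappa$, and $e^{-L/10}\le\kappa\le\kappa_0$. Call it *valid for $u$* if it is proper and
$$-\ln(1-q(u))\le\mathbb E_{\mathcal N}q-10^{-5}\kappa .$$

**Lemma 5.** Consider at most $(DBL)^{20}$ adaptively chosen cuts. Each of the following statements fails with negligible probability.

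- **(a)** Every proper cut has $\|\Gamma-I\|\le1/2$, moves $\bar u$ by at most $\|A\|$, and lowers $\ln|\det A|$ by at least $1/(4DL^9)$.
- **(b)** A fixed point $u$ that initially satisfies $|A^{-1}(u-\bar u)|^2\le R^2/2$ stays in $\mathcal E$ as long as all cuts have been valid for it.

Let $\mathcal K=\{u\in\mathcal C:G(u)\le L\}$. Choose $u^*\in\mathcal C$ with $G(u^*)=L/2$ and $F(u^*)=\rho L/2$. For $0<\varepsilon\le1/2$, let $\mathcal T_\varepsilon=u^*+(\varepsilon/8)\mathcal K$. Subadditivity of $G$ gives $\mathcal T_\varepsilon\subset\mathcal K$.

**Lemma 6.** Suppose that $s=\omega=0$, or that $s=L^{-10}$ and $\omega=sL\varepsilon$ with $0<\varepsilon\le1/2$. Let $0<\beta\le1$.

- **(a)** The function $w$ is log-concave, $0\le W\le e^{sM}\le2$, and $w(\beta u)$ is $CL$-Lipschitz in $\ln\beta$. On $\mathcal C$ we have $e^{-G}\le w\le e^{s(F/\gamma-G)}$. Where $G\ge25L$, this upper bound can be multiplied by $e^{-G/4}$.
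- **(b)** We have $\ln w(\beta u)\ge3\beta\omega/8-4e^{-L}$ in two cases: when $s=0$ and $u\in\mathcal K$; and when $s>0$, $\rho\ge\gamma e^\varepsilon$ and $u\in\mathcal T_\varepsilon$.
- **(c)** The expected cost of a probe at $u\in\mathcal C$ lies between $\min\{G(u),1\}/\gamma_1$ and $2(M+1)/\gamma_1$.
- **(d)** If $s>0$ and $\rho\le\gamma e^{4\varepsilon}$, then $w\le\exp(325\omega\min\{G,1\})$ on $\mathcal C$. In this case, the expected gap sum of a probe at $u$ is at most $C\max\{1,\gamma\}(\omega+q_1(u))/s$.

If $\rho<1/B$ or $\ln(1/\mu^c_{\min})>B$, Theorem 2 follows from Lemma 1, so assume otherwise. We treat a known budget first. It is convenient to let the algorithm continue after the budget is spent, which only increases gap sums.

By Hoeffding's inequality, each estimate misses its accuracy with probability at most $2e^{-L}$. In (S1)–(S3), we exclude these failures and those of Lemma 5. We also apply Lemma 5(b) to fixed sets. If each point of a set is lost with negligible probability, then Fubini's theorem and Markov's inequality show that losing half of its volume has negligible probability.

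**(S1) STEP makes valid cuts.** Call a test *admissible* if $\varepsilon=1/2$ or $\rho\le\gamma e^{4\varepsilon}$. In Stage 1 and in admissible tests, Lemma 6(a, d) gives $w\le e^{325\omega}$. Hence $1-q_\beta$ is log-concave with values in $[0,1]$. Call the points covered by Lemma 6(b) *protected*.

A cut in line (a) is valid for all of $\mathcal C$. In line (b), $G\le m$ and $w\ge e^{-G}$ give
$$\bar q_{\beta_0}\le\kappa_0/8+\beta_0\mathbb E_{\mathcal N}|m|+325\omega<9\kappa_0/16 .$$
Throughout the bisection, the true value is thus at most $9\kappa_0/16$ at the lower end and at least $11\kappa_0/16$ at the upper end. By the Lipschitz bound, the interval cannot become shorter than $c\kappa_0/L$.

Lemma 5(a) and the bound on $\Lambda$ in (S2) give $\ln(1/\beta_0)\le(DBL)^C$. So the bisection ends after $O(L)$ estimates, with $\bar q_\beta\in[7\kappa_0/16,13\kappa_0/16]$. At a protected point, $-\ln(1-q_\beta)\le325\omega+4e^{-L}\le\kappa_0/4$. The cut is therefore valid for that point. Finally, a safe Gaussian has $\bar q_1\le\kappa_0$.

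**(S2) Stage 1 finds the scale of the costs.** In this stage, $w\le e^{-6L}$ outside $25\mathcal K$. A safe Gaussian therefore gives $25\mathcal K$ probability at least $1/2$. Its density is at most $1/|\det A|$, so
$$\operatorname{vol}(\mathcal K)\ge25^{-D}|\det A|/2. \tag{4}$$
On $25\mathcal K$ we have $0<m\le25L/\mu^c_{\min}$. The mean and standard deviation of $m$ under a safe Gaussian are then at most $25L/\mu^c_{\min}$, so $\mathcal E\subset\{m\le50RL/\mu^c_{\min}\}$. Consequently, every $\Lambda$ that is tried satisfies $\ln\Lambda\le2\ln(50RL/\mu^c_{\min})$.

In the run for $\Lambda$, each $u\in\mathcal K$ with $m\le\Lambda$ starts with $|A^{-1}(u-\bar u)|\le D$, so Lemma 5(b) applies to it. In particular, $\mathcal E$ keeps half of $\mathcal C\cap\{m\le1\}$, a subset of $\mathcal K$ with volume at least $D^{-D}$. Since $\operatorname{vol}(\mathcal E)\le(2R)^D|\det A|$, Lemma 5(a) limits the run to $D^2L^{11}\ln\Lambda$ cuts.

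If $\mathcal K$ has a point with $m\ge\Lambda$, scaling it down gives a fixed point of $\mathcal K$ with $m=\Lambda$. That point stays in $\mathcal E$ and prevents the stage from stopping. At the final $\Lambda$, therefore, $\mathcal K\subset\{m<\Lambda\}$. It follows that $\rho\le1/\mu^c_{\min}<\Lambda$, and that each fixed point of $\mathcal K$ lies in the final ellipsoid except with negligible probability.

Each STEP uses at most $DL^C$ probes. By Lemma 6(c) and $\Delta\le\rho\mu^c$, the expected gap sum of Stage 1 is at most
$$\rho D^3L^C\big(1+\ln(1/\mu^c_{\min})\big). \tag{5}$$

**(S3) The tests are correct.** We claim that in an admissible test,
$$\text{yes implies }\rho>\gamma,\qquad\text{no implies }\rho<\gamma e^\varepsilon. \tag{6}$$
All values of $\varepsilon$ are at least $1/(2\sqrt B)$ and belong to a deterministic list of length $O(L)$. A yes implies $\mathbb E_{\mathcal N}w\ge1+\omega/10$. By Lemma 6(a), $F>\gamma G$ somewhere, which proves the first implication.

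Line (d) maintains $\bar q_1\le\kappa$ and $\kappa\ge2000\omega\ge e^{-L/10}$, so the cut in line (f) is proper. Now suppose $\rho\ge\gamma e^\varepsilon$, and let $u\in\mathcal T_\varepsilon$. Lemma 6(b) gives
$$\ell(u):=-\ln(1-q_1(u))\le325\omega-3\omega/8+4e^{-L}.$$
If $\kappa\ge4000\omega$, then $\bar q_1\ge\kappa/4$ and $\ell(u)\le\kappa/6$. Otherwise, reaching line (f) means $\mathbb E_{\mathcal N}w\le1+\omega/4$, and so
$$\bar q_1-\ell(u)\ge\omega/8-C\omega^2-4e^{-L}\ge\omega/10\ge10^{-5}\kappa .$$
Together with (S1), this shows that every cut of the test is valid for $\mathcal T_\varepsilon$.

Doubling $A_0$ ensures the initial condition of Lemma 5(b), so $\mathcal E$ keeps half of $\mathcal T_\varepsilon$. After $k$ cuts, (4) gives
$$\tfrac14(\varepsilon/200)^D|\det A_0|\le\operatorname{vol}(\mathcal E)\le(4R)^D|\det A_0|\,e^{-k/(4DL^9)} .$$
Thus $k<D^2L^{11}$. Every completed iteration makes one cut, so the test says yes. This proves (6).

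Stage 2 therefore uses $O(L)$ tests and ends with $\gamma_0<\rho\le\gamma_0e^{3/2}$. By induction, Stage 3 maintains $z<\rho\le ze^{3\varepsilon}$. All its tests have $\rho\le\gamma e^{4\varepsilon}$ and $\gamma\le2\rho$, and the last one says yes. The limit of $(DBL)^{20}$ operations is not reached.

**(S4) Bound the gap sums of the tests and of Stage 4.** Every test has $\gamma\ge1$ or $\rho\le e^2\gamma$. By Lemma 6(c), each of its probes has expected gap sum at most $C(1+\rho)L$. So STEP contributes at most $(1+\rho)DL^C$, and so does a whole iteration in Stage 2.

In Stage 3, lines (d)–(f) use at most $DL^C/\kappa^2$ probes at each level $\kappa\ge2000\omega$. The bound $\bar q_1\le\kappa$ holds before these probes are drawn. By Lemma 6(d), each has expected gap sum at most $C(1+\rho)\kappa/s$. Summing over levels and iterations, a test in either stage contributes at most
$$(1+\rho)D^3L^C/\varepsilon. \tag{7}$$

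In Stage 4 we have $\mathbb E_{\mathcal N}w\ge1+\omega/10$. Hence $\bar q_1\le325\omega$, and the expected gap sum per probe is at most $C\max\{1,\gamma\}L\varepsilon$. The bound on $w$ in Lemma 6(d) also forces $\mathbb E_{\mathcal N}[\mathbf 1_{\mathcal C}\min\{G,1\}]\ge c$. So the expected cost per probe is at least $c/\gamma_1$, and the ratio of the two expectations is at most $C\gamma L\varepsilon$.

Completing the probe during which the budget runs out costs at most $2(M+1)/\gamma_1$ more in expectation, because at most $M+1$ cost marks remain. Since $\gamma<\rho$, Wald's identity bounds the contribution of Stage 4 by
$$CL\rho\varepsilon B+C(1+\rho)L^2. \tag{8}$$

**(S5) Sum the bounds.** For a fixed instance, the history determines whether a conclusion of (S1)–(S3) has failed. We apply the bounds above to batches of probes that begin before the first failure. After that failure, the expected gap sum up to $\tau$ is at most $\rho(B+1)$. Failures thus contribute at most $\rho$.

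The final $\varepsilon$ lies between $\min\{1/2,2\varepsilon_*/3\}$ and $\varepsilon_*$. Adding (5), (7) and (8) gives
$$\mathcal D\le L^C\Big[\rho\varepsilon_*B+\frac{(1+\rho)D^3}{\varepsilon_*}+D^3\Big(1+\rho+\rho\ln\frac1{\mu^c_{\min}}\Big)\Big].$$
Since $\gamma_0$ is within a constant factor of $\rho$, the first two terms are $O(D^{3/2}\sqrt{\rho(1+\rho)B})$. Lemma 1 then bounds $\mathcal R$.

For an unknown budget, only runs with $2^j\le B+1$ start. Summing their bounds on $\mathcal D$ costs at most one more logarithm. ∎

### 4.3. Lower Bounds

**Theorem 7.** Let $\mathcal X=[-1,1]^d$ and let $B$ be a positive integer. Fix any policy, which may know $B$ and the parameters $\rho_0,\lambda$ below.

**(I)** Suppose $\rho_0>0$, $B\ge8$ and $B\rho_0/(1+\rho_0)\ge d^2$. Some instance with affine means and $\rho\in[\rho_0,3\rho_0]$ has
$$\mathcal R\ge c\,d\sqrt{\rho(1+\rho)B}.$$

**(II)** Suppose $0<\lambda\le1/4$ and $0<\rho_0\le1/\lambda$. Some instance with constant reward, convex quadratic expected cost, $\mu^c_{\min}=\lambda$ and $\rho=\rho_0$ has
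$$\mathcal R\ge c\,\rho\min\{B,\ d^2\ln(1/\lambda)\}.$$

Part (I) adapts the hypercube argument for linear bandits [18]. Part (II) uses a version in probability of the van Trees argument [16], which has been used for logarithmic lower bounds in pricing [17]. The proofs are in Appendix E.

### 4.4. Discussions

*(Example 1) Unit costs.* If every cost equals $1$, we recover the standard problem with $\lfloor B\rfloor$ rounds. Theorem 2 gives $\tilde O(d^{3/2}\sqrt B+d^3)$ on every convex body.

*(Example 2) Very cheap arms.* Fix $d$ and $\rho$. If $\mu^c_{\min}\ge e^{-\sqrt B}$, the regret is still $\tilde O(\sqrt B)$, although the game can last about $e^{\sqrt B}$ rounds. If $\mu^c_{\min}\ge\exp(-B^{\alpha})$ for a fixed $\alpha<1$, the regret is sublinear. If $\mu^c_{\min}=e^{-B}$, Theorem 7(II) gives linear worst-case regret for large $B$. In particular, no sublinear bound in terms of $d$, $\rho$ and $B$ alone is possible.

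## 5. Conclusions

For stochastic budgeted bandits with concave rewards and convex costs, the minimum expected cost affects the regret only through an additive logarithm, and this logarithm is necessary. In fixed dimension, the two effects in Theorem 2 are optimal up to powers of $\ln B$, in the ranges covered by Theorem 7.

Three questions remain. First, the bounds differ by $\sqrt d$ in the leading term and by $d$ in the additive term. Improving the leading term would also improve the bound for standard convex bandits. Second, our constants and logarithmic factors are large, and we make no claim about practical performance. Third, we have not treated several simultaneous budgets.

## Appendix A. Important Facts

Let $Z\sim N(0,I)$ in $\mathbb R^D$.

**Fact 1** [19]. If $f$ is bounded and log-concave, so is $y\mapsto\mathbb Ef(Z+y)$.

**Fact 2** [20]. If $f$ is bounded and locally Lipschitz, then $\mathbb E|f(Z)-\mathbb Ef(Z)|\le\sqrt{\pi/2}\,\mathbb E|\nabla f(Z)|$.

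**Fact 3** (Markov's polynomial inequality [21]). On an interval of length $l$, a polynomial $P$ of degree at most $k$ satisfies $\max|P'|\le(2k^2/l)\max|P|$.

**Fact 4** [22, Chapter 2]. Let $X$ have sub-exponential norm at most $b$, and let $\bar X$ be the average of $n$ independent copies. Then $\|X\|_k\le Cbk$ for $k\ge1$, and
$$\ln\mathbb Ee^{\nu(\bar X-\mathbb EX)}\le C\nu^2b^2/n\qquad\text{for }|\nu|\le cn/b .$$
For $0<t\le n$, we have $|\bar X-\mathbb EX|\le Cb\sqrt{t/n}$ with probability at least $1-2e^{-t}$.

For a unit vector $v$, the variables $\langle v,Z\rangle$ and $\langle v,Z\rangle^2-1$ have sub-exponential norm at most $C$, and $\|\langle v,Z\rangle\|_k\le C\sqrt k$. The variable $|Z|^2-D$ has sub-exponential norm at most $C\sqrt D$.

## Appendix B. Proof of Lemma 4

Write $f=e^{-\ell}=1-q$, and set $f\ell=0$ where $f=0$. Then
$$0\le q-q^2\le f\ell\le q. \tag{B.1}$$
For any random variable $X$, Hölder's inequality gives $\mathbb E[q|X|]\le\kappa^{1-1/L}\|X\|_L\le2\kappa\|X\|_L$. With Fact 4, this proves the three upper bounds in (2).

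**(S1) Control the region where $\ell$ is large.** We prove that
$$h\ge-C\kappa^{5/4},\qquad \mathbb E[f\ell]\ge\bar q-h-C\kappa^{5/4}. \tag{B.2}$$
We may assume that $\ell$ is finite with a Lipschitz gradient. Indeed, its Moreau envelopes have this property, lie between $0$ and $\ell$, and converge to $\ell$ almost everywhere. All terms of (B.2) then converge by dominated convergence.

The closed convex set $\{q\le8\kappa\}$ has Gaussian measure at least $7/8$. It contains the unit ball, since otherwise it would lie in a halfspace of measure at most $\mathbb P(Z_1\le1)<7/8$. Hence $\ell\le9\kappa$ on the unit ball, and $|\nabla\ell(0)|\le9\kappa$.

For every $x$, convexity gives
$$\langle\nabla\ell(x),x\rangle\ge|\nabla\ell(x)|+\ell(x)-9\kappa,\qquad 
\langle\nabla\ell(x),x\rangle\ge\langle\nabla\ell(0),x\rangle .$$
The first inequality compares $x$ with the unit vector in the direction of $\nabla\ell(x)$. The second is monotonicity of the gradient.

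Let $t=\sqrt\kappa\ge9\kappa$ and $\psi=(q-t)^+$. Use the first inequality on $\{q>t\}$ and the second elsewhere. Gaussian integration by parts gives
$$h=\mathbb E\big[f\langle\nabla\ell(Z),Z\rangle\big]\ge\mathbb E|\nabla\psi|+\big\langle\nabla\ell(0),\mathbb E[f\mathbf 1\{q\le t\}Z]\big\rangle .$$
The function $1-f\mathbf 1\{q\le t\}$ takes values in $[0,1]$ and has mean at most $2\sqrt\kappa$. Since $\mathbb EZ=0$, Cauchy–Schwarz bounds the norm of the last expectation by $C\kappa^{1/4}$. Thus $h\ge\mathbb E|\nabla\psi|-C\kappa^{5/4}$.

Since $\psi$ vanishes with probability at least $2/3$, we have $\mathbb E|\psi-\mathbb E\psi|\ge\frac43\mathbb E\psi$. Fact 2 then gives $\mathbb E\psi\le\mathbb E|\nabla\psi|$. Finally, $q^2\le tq+\psi$, so (B.1) yields (B.2). As $\kappa^{1/4}\le L^{-2}$, this also completes (2).

**(S2) Bound the effect of a shift from above.** Put $\zeta=1/R$ and $\sigma=1/(1-\zeta)$. The density of $\sigma Z$ relative to that of $Z$ is
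$$(1-\zeta)^D\exp\big((\zeta-\zeta^2/2)|x|^2\big).$$
On the set $\big||x|^2-D\big|\le CL\sqrt D$, it equals $1+\zeta(|x|^2-D)+O(\zeta^2DL^2)$. For a suitable $C$, the complement has probability at most $e^{-2L}$ under both laws. Since $\zeta DL^2=1/L$, every function $0\le\phi\le q$ satisfies
$$\mathbb E\phi(\sigma Z)=\mathbb E\phi(Z)+\zeta\,\mathbb E[\phi(Z)(|Z|^2-D)]+O(\zeta\kappa/L). \tag{B.3}$$

Now $Z+\zeta y=(1-\zeta)\sigma Z+\zeta y$. Convexity of $\ell$ and the inequality $e^x\ge1+x$ give
$$q(Z+\zeta y)\le q(\sigma Z)-\zeta(f\ell)(\sigma Z)+\zeta\ell(y).$$
Apply (B.3) to $q$ and to $f\ell$. For $f\ell$, the middle term of (B.3) is $O(\zeta\kappa L\sqrt D)=O(\kappa/L)$. With (B.2), we obtain
$$\mathbb Eq(Z+\zeta y)\le\bar q+\zeta U,\qquad U:=2h-\bar q+\ell(y)+C\kappa/L. \tag{B.4}$$
By (2), $|U|\le C\kappa L\sqrt D$.

**(S3) Bound the effect of a shift from below.** Let $\theta=\zeta y$, so that $|\theta|\le1$. Define the entire function
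$$Q(t)=\mathbb E\big[q(Z)\exp(t\langle\theta,Z\rangle-t^2|\theta|^2/2)\big].$$
For real $t$, it equals $\mathbb Eq(Z+t\theta)$. For complex $|t|\le4$, Cauchy–Schwarz gives $|Q(t)|\le C\sqrt\kappa\le1/2$. So $j=-\ln(1-Q)$ is analytic on that disc, with $|j|\le1$. By Fact 1, $j''\ge0$ on $[0,1]$.

Cauchy's estimate gives $|j''|\le2$ for $|t|\le3$. Let $P$ be the Taylor polynomial of $j''$ of degree $L$, increased by $3^{-L}$. On $[0,1]$,
$$0\le j''\le P\le j''+2\cdot3^{-L}.$$
Let $P_{\max}\ge j''(0)$ be the maximum of $P$ on $[0,1/2]$. By Fact 3, $P\ge P_{\max}/2$ on a subinterval of length $1/(8L^2)$. Therefore
$$j(1)-j(0)-j'(0)=\int_0^1(1-t)j''(t)\,dt\ge\frac{j''(0)}{32L^2}-3^{-L}.$$

With $p=1-\bar q$, we have $j'(0)=\langle a,\theta\rangle/p$ and $j''(0)\ge\max\{0,\theta^\top H\theta/p\}$. Since $8D/R\le1/(32L^2)$, it follows that
$$\langle a,y\rangle+\frac{8D}{R^2}y^\top Hy\le pR\big(j(1)-j(0)\big)+R\,3^{-L}.$$
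By (B.4),
$$j(1)-j(0)\le-\ln(1-\zeta U/p)\le\zeta U/p+(\zeta U/p)^2 .$$
The left side of (3) is thus at most $U+2U^2/R+R\,3^{-L}\le U+C\kappa/L$. ∎

## Appendix C. Proof of Lemma 5

Condition on the history before a proper cut, and apply Lemma 4 to $y\mapsto q(\bar u+Ay)$. The estimates $\hat a,\hat H,\hat h$ are unbiased. Fact 4, with a $1/4$-net of the sphere of size at most $9^D$, gives
$$|\hat a-a|+\|\hat H-H\|+|\hat h-h|\le C\sqrt{DL/n}\le C\kappa/L^2 \tag{C.1}$$
with probability at least $1-Ce^{-L}$. So (C.1) holds at all proper cuts, except with negligible probability.

**(a)** By (2) and (C.1), $\eta|\hat a|\le CL^{-3/2}$ and $\|\Gamma-I\|\le C/(DL^7)$. This proves the first two claims. Also,
$$\operatorname{tr}(\Gamma-I)=\frac{\eta D}{R^2}\Big(4\hat h+\frac\kappa L\Big)\ge\frac{1-C/L}{DL^9}.$$
Hence $\ln\det\Gamma\ge\operatorname{tr}(\Gamma-I)-D\|\Gamma-I\|^2\ge1/(2DL^9)$, which proves the third.

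**(b)** Let $y=A^{-1}(u-\bar u)$ and $\Phi=|y|^2$. By (1), the value after the cut is
$$\Phi'=\Phi+X+\frac{\eta^2}4\hat a^\top\Gamma^{-1}\hat a,\qquad 
X=\eta\Big[\langle\hat a,y\rangle+\frac{8D}{R^2}y^\top\hat Hy+\Big(\frac\kappa L-4\hat h\Big)\frac\Phi{R^2}\Big].$$
Under (C.1), the last term of $\Phi'$ is at most $C_1/L^3$ for an absolute constant $C_1$. If also $\Phi\le R^2$, then $\Phi'-\Phi\le CR\le R^2/4$.

Call the cut *active* if it is valid for $u$ and $R^2/2\le\Phi\le R^2$. This is determined before its samples are drawn. For an active cut, (2) and (3) give
$$\mathbb EX\le\eta\big[(2-4\Phi/R^2)h-10^{-5}\kappa+C\kappa/L\big]\le-c/L^2 .$$
The variable $X$ is an average of $n$ independent terms with sub-exponential norm at most $C\eta R$. Fact 4 applies with $\nu=1/D$, and $\eta^2R^2/n\le D/L^3$. Therefore
$$\ln\mathbb E\exp\frac{X+C_1/L^3}{D}\le\frac1D\Big(-\frac c{L^2}+\frac C{L^3}\Big)\le0 .$$

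Fix an interval of cuts, and sum $X+C_1/L^3$ over its active cuts. By the last inequality, this sum reaches $R^2/4$ with probability at most $e^{-R^2/(4D)}\le e^{-L}$.

Suppose $u$ leaves $\mathcal E$ while all cuts are valid and (C.1) holds. Consider the cuts after the last entry of $\Phi$ into $[R^2/2,R^2]$ and up to the exit. All of them are active, and they raise $\Phi$ from at most $3R^2/4$ to more than $R^2$. A union bound over intervals shows that this has negligible probability. ∎

## Appendix D. Proof of Lemma 6

Let $N_y$ be Poisson with mean $y$. On $\mathcal C$, independence gives $w=\psi(G)\varphi(F/\gamma)$, where
$$\psi(y)=\mathbb E[(1-s)^{N_y}\mathbf 1\{N_y\le M\}],\qquad \varphi(y)=\mathbb E(1+s)^{\min\{N_y,M\}} .$$
The function $\psi$ is nonincreasing, and $\varphi$ is nondecreasing. Direct computation shows that
$$\psi(y)=e^{-sy}\,\mathbb P(N_{(1-s)y}\le M),\qquad e^{sy}\,\mathbb P(N_{(1+s)y}\le M)\le\varphi(y)\le e^{sy}. \tag{D.1}$$

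**(a)** Both functions have the form $\mathbb Eb_{N_y}$, where $b_{k+1}/b_k$ is nonincreasing on the support of $b$. The derivative of $\ln\mathbb Eb_{N_y}$ is $-1$ plus the mean of $b_{k+1}/b_k$ under weights proportional to $b_ky^k/k!$. These weights increase stochastically with $y$, so the derivative is nonincreasing.

Thus $\psi$ and $\varphi$ are log-concave. Their monotonicity, the convexity of $G$ and the concavity of $F$ show that $w$ is log-concave.

Both sequences lie in $[0,2]$ and are constant from $M+1$ on. Hence
$$\Big|y\frac d{dy}\mathbb Eb_{N_y}\Big|\le2y\,\mathbb P(N_y\le M)\le2(M+1),$$
which gives the Lipschitz bound. The bound $w\ge e^{-G}$ holds because $W\ge1$ when $N_c=0$. The upper bounds follow from (D.1) and $\mathbb P(N_y\le M)\le2^Me^{-y/2}$.

**(b)** For $y\le L$, a Chernoff bound shows that both probabilities in (D.1) are at least $1-e^{-L}$. This proves the case $s=0$.

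In the other case, subadditivity of $G$ and superadditivity of $F\ge0$ give
$$G(u)\le(1+\varepsilon/4)L/2,\qquad F(u)/\gamma\ge(1+\varepsilon)L/2 .$$
Apply monotonicity and (D.1) at $\beta$ times these two values. Their difference is $3\beta\varepsilon L/8$, which gives the claim.

**(c)** The probe makes $\min\{N_c,M+1\}$ cost marks. By optional stopping, its expected cost is $(2/\gamma_1)\mathbb E\min\{N_c,M+1\}$. The last expectation lies between $1-e^{-G}\ge\min\{G,1\}/2$ and $\min\{G,M+1\}$.

**(d)** We have $\rho/\gamma\le e^{4\varepsilon}\le1+13\varepsilon$. By (a), $w\le e^{13s\varepsilon G}$ on $\mathcal C$, and $w\le1$ where $G\ge25L$. This proves the bound on $w$.

A probe outside $\mathcal C$ makes no pull. Inside $\mathcal C$, its expected gap sum is $\rho-F/G$ times its expected cost. This is at most
$$2\max\{1,\gamma\}\big(13\varepsilon(M+1)+\xi\big),\qquad \xi=\min\{(G-F/\gamma)^+,\,M+1\}.$$
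If $\xi>0$, then $w\le e^{-s\xi}$, so $q_1\ge1-w\ge s\xi/2$. Since $\varepsilon L=\omega/s$, the claim follows. ∎

## Appendix E. Proof of Theorem 7

In both constructions, costs are binary, so the total cost through round $\tau$ is $B+1$. The discarded last reward is the same for all policies. Always pulling the best arm therefore earns exactly $\mathcal D$ more than the given policy, and so $\mathcal R\ge\mathcal D$.

We extend the policy past $\tau$ by pulling a fixed arm, and bound $\mathcal D$ on average over a random instance.

**Part (I).** Let $p_0=\rho_0/(1+\rho_0)$ and $b=1/(4\sqrt{p_0B})$. Draw $v$ uniformly from $\{-b,b\}^d$, so that $|\langle x,v\rangle|\le1/2$ for every arm. A pull of $x$ gives $(r_t,c_t)=(1,0)$ with probability
$$p(x)=p_0+p_0(1-p_0)\langle x,v\rangle,$$
and gives $(0,1)$ otherwise. Then $\rho\in[\rho_0,3\rho_0]$, and
$$\Delta(x)=(1+\rho)(\max p-p(x))\ge(1+\rho_0)p_0(1-p_0)\,b\,\#\{i:x_iv_i\le0\}.$$

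Let $N=\lfloor B/(8(1-p_0))\rfloor\ge1$. Flipping one sign of $v$ changes the law of a pull by KL divergence at most $16b^2p_0(1-p_0)$. Over $N$ rounds, the divergence is at most $1/8$. Pinsker's inequality gives $\mathbb P(x_{t,i}v_i\le0)\ge3/8$ for $t\le N$.

Expected costs are at most $3(1-p_0)/2$, so Markov's inequality gives $\mathbb P(\tau\le N)\le3/16$. Thus the average of $\mathcal D$ is at least
$$\tfrac3{16}Nd\,(1+\rho_0)p_0(1-p_0)\,b\ge c\,d\sqrt{\rho_0(1+\rho_0)B}.$$

**Part (II).** Let every reward equal $\rho_0\lambda$. Let costs be Bernoulli with mean
$$\mu^c(x)=\lambda+\frac{|x-v|^2}{16d}\le\frac12 .$$
Draw the coordinates of $v$ independently with density $\cos^2(\pi v_i/2)$ on $[-1,1]$, which has Fisher information $\pi^2$. Then $\rho=\rho_0$ and $\Delta(x_t)=\rho e_t$, where $e_t=|x_t-v|^2/(16d)$.

Condition on the policy's internal randomness. Let $p$ be the joint density of $v$ and the costs before round $t$, and let $J_i=\mathbb E(\partial_{v_i}\ln p)^2$. The scores of successive pulls are martingale differences. Each pull adds to $\sum_iJ_i$ the expectation of
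$$\frac{|\nabla_v\mu^c|^2}{\mu^c(1-\mu^c)}\le\frac1{2d}.$$
Hence $d\sum_iJ_i\le10d^2+t$.

Since $p$ vanishes at $v_i=\pm1$, we have $\sup_{v_i}p\le\frac12\int|\partial_{v_i}p|\,dv_i$. The arm $x_t$ is a function of the observed costs. So for any $b>0$,
$$\mathbb P(|x_{t,i}-v_i|\le b)\le b\,\mathbb E|\partial_{v_i}\ln p|\le b\sqrt{J_i}.$$
Take $b=d/(8\sqrt{10d^2+t})$. The expected number of coordinates within $b$ is then at most $d/8$. With probability at least $3/4$, at least half of the coordinates are farther away than $b$. Therefore
$$\mathbb P\Big(e_t\ge\frac{d^2}{2048(10d^2+t)}\Big)\ge\frac34. \tag{E.1}$$

Let $N=\lfloor B/(4\lambda)\rfloor$. If $\mathbb P(\tau<N)>1/2$, the expected cost through round $\min\{\tau,N\}$ is at least $B/2$. In that case,
$$\mathbb E\sum_{t\le\tau}e_t\ge B/2-\lambda N\ge B/4 .$$
Otherwise, for each $t\le N$, the event in (E.1) and the event $\{\tau\ge t\}$ hold together with probability at least $1/4$. Then
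$$\mathbb E\sum_{t\le\tau}e_t\ge c\sum_{t\le N}\frac{d^2}{10d^2+t}\ge c\,d^2\ln\Big(1+\frac B{d^2\lambda}\Big).$$
The last expression is at least $c\,d^2\ln(1/\lambda)$ when $B\ge d^2$, and at least $cB$ when $B<d^2$. Multiplying by $\rho$ completes the proof. ∎
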